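\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hb}{\overline{H}}

\begin{document}

\title{The rate region guaranteed by per-terminal minimum cuts for the double multicast problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study network coding over directed acyclic networks with two sources and an unrestricted number of terminals, each of which demands one source or both. For each terminal we know only its minimum cuts from the first source, the second source and the pair, and these are assumed positive. We determine exactly which rate pairs are achievable in every network with rational edge capacities that is consistent with these data. The region is a polygon given by a small linear program. It is achieved by a linear code whose encoders do not use the topology, and the converse holds for arbitrary codes. In the low interference case it coincides with the double unicast region of Huang and Ramamoorthy, and in the high interference case it can contain points outside theirs. The characterization extends to any number of sources for a class of cut values, in which each source has some private capacity to each terminal and the demanded sources share a single bottleneck with at most one undesired source. If two undesired sources are allowed, and the number of sources is part of the input, membership in the guaranteed region is undecidable.
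\end{abstract}

\section{Introduction}

When all terminals of a network demand all of its sources, the capacity region is determined by the minimum cuts to each terminal separately \cite{al,km,ho}. Neither the topology nor the number of terminals matters. Once terminals have different demands, cut values no longer determine the capacity region, and two unicast sessions are already as hard as any number of them \cite{katw}. One can still ask for the largest region that the cut values \emph{guarantee}.

Huang and Ramamoorthy \cite{hr} took up this question for two sources and two terminals. They assume that three values are known for each terminal, namely its minimum cuts from $s_1$, from $s_2$ and from $\{s_1,s_2\}$, and they derive an achievable region. Other cut-based inner bounds for two unicast sessions are due to Erez and Feder \cite{ef} and to Zeng, Cadambe and M\'edard \cite{zcm}. Xu et al.\ \cite{xu} gave a region containing those of \cite{hr} and \cite{ef}. Their sources null part of the interference at the unintended terminal, which is in general impossible when there are many such terminals. For two sessions of unit rate, solvability is studied in \cite{ws,song}.

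In this work we keep the cut information of \cite{hr} and, as in the multicast theorem, allow any number of terminals. When both sources reach every terminal and edge capacities may be any rationals, we find the guaranteed region exactly. The answer is as follows. Write the three cut values of a terminal as $p_1+\mu$, $p_2+\mu$ and $p_1+p_2+\mu$. Think of $p_j$ as capacity private to $s_j$ and of $\mu$ as a shared bottleneck. If $s_j$ transmits at rate $r$, it places a load of $\min\{\mu,(r-p_j)^+\}$ on that bottleneck. Let each source choose a \emph{random} rate that never exceeds its minimum cut to a terminal demanding it. The mean rates are guaranteed if at every terminal the total \emph{mean} load is at most $\mu$. No rates beyond those obtained in this way are guaranteed, even by nonlinear codes.

The main difficulty is the converse. Interior nodes are free to discard an interfering source, so a network with the right cut values need not have any real interference. We construct a network in which every coding edge serves terminals of all kinds and cannot adapt to the role that it plays for any one of them.

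It is remarked in \cite{hr} that each connection in their problem has only one interferer. We show that this is the property that matters. For any number of sources, and cut values of the same private-plus-bottleneck form with positive private parts, the characterization holds whenever each terminal has at most one interferer. With two interferers per terminal, no algorithm decides which rates are guaranteed.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:region} proves the characterization, evaluates it for the cut values of \cite{hr}, and treats two interferers. Section~\ref{sec:compare} relates the results and methods to earlier work.

\section{System Model}
\label{sec:model}

A network is a finite directed acyclic graph with positive rational edge capacities $c_e$. The sources $s_1,\dots,s_n$ have no incoming edges and observe independent uniform messages $W_1,\dots,W_n$. We write $W_S=(W_j)_{j\in S}$, and $W_{-j}$ for all messages except $W_j$. A terminal $t$ has no outgoing edges and demands $W_{D_t}$, where $\emptyset\neq D_t\subseteq[n]$.

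In a code of block length $\ell$, edge $e$ carries at most $c_e\ell$ bits, which may be any function of what is available at its tail. The capacity region is the closure of the set of rate vectors for which all terminals decode with vanishing error probability. Scaling all capacities scales the cut values and the capacity region by the same factor. Hence, after a change of units, any network consists of (possibly parallel) unit capacity edges.

Let $k_t(S)$ be the minimum cut between $\{s_j:j\in S\}$ and $t$. The \emph{type} of $t$ is the pair $(k_t,D_t)$. Let $\T$ be a finite list of types in which every source is demanded at least once. The \emph{guaranteed region} $\G(\T)$ is the intersection of the capacity regions of all networks whose terminals have types in $\T$. A type may occur any number of times.

We call a type $(k,D)$ \emph{simple} if there are a set $J\supseteq D$ with $|J|\geq2$ and rationals $\mu,p_1,\dots,p_n\geq0$ such that
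\begin{equation}
\label{eq:simple}
k(S)=\sum_{j\in S}p_j+\mu\cdot\mathbf{1}[S\cap J\neq\emptyset]+k'(S\setminus J)\qquad\text{for all }S\subseteq[n].
\end{equation}
Here $k'$ is the cut function of a terminal in some network whose sources are those outside $J$. The sources in $J\setminus D$ are the \emph{interferers}. Condition \eqref{eq:simple} restricts only the cut values, and not the topology that produces them.

When $n=2$, every type is simple and has at most one interferer. Indeed, take $J=\{1,2\}$ and
\[
p_1=k(\{1,2\})-k(\{2\}),\quad p_2=k(\{1,2\})-k(\{1\}),\quad \mu=k(\{1\})+k(\{2\})-k(\{1,2\}).
\]
A simple type is \emph{nondegenerate} if all $p_j$ are positive, or if $n=2$ and $k(\{1\}),k(\{2\})>0$.

The data of \cite{hr} form a list $\T_0$ of two types. Type $i$ demands $W_i$ and has cut values $k_{1-i}$, $k_{2-i}$ and $k_{12-i}$ from $s_1$, $s_2$ and $\{s_1,s_2\}$. The region $\G(\T_0)$ also has a double unicast meaning. Suppose that only one terminal of each type is active, and that the encoders know its cut values but not its location. The code must then serve every candidate location, and we obtain the same problem.

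\section{Guaranteed rate region for given cut values}
\label{sec:region}

Let $\T$ be a list of simple types. We attach the subscript $\tau$ to the parameters of a type $\tau$ when needed. Define
\[
\bar r_j=\min\{k_\tau(\{j\}):\tau\in\T,\ j\in D_\tau\},\qquad
\lambda_{\tau,j}(r)=\min\{\mu_\tau,(r-p_{\tau,j})^+\}.
\]

\noindent\underline{Region $\R(\T)$:} all $R\geq0$ for which there are random variables $\rho_j\in[0,\bar r_j]$ such that
\begin{align}
R_j&\leq\E\rho_j &&\text{for all }j\in[n],\label{eq:rate}\\
\sum_{j\in J_\tau}\E\lambda_{\tau,j}(\rho_j)&\leq\mu_\tau &&\text{for all }\tau\in\T.\label{eq:load}
\end{align}
In terms of the nonincreasing functions $\alpha_j(u)=\Pr(\rho_j>u)$, we have
\begin{equation}
\label{eq:tail}
\E\rho_j=\int_0^{\bar r_j}\alpha_j(u)\,du,\qquad
\E\lambda_{\tau,j}(\rho_j)=\int_{p_{\tau,j}}^{p_{\tau,j}+\mu_\tau}\alpha_j(u)\,du.
\end{equation}
We first check that this region is easy to evaluate.

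\begin{lemma}
\label{lem:support}
\textit{Support Lemma.} The region $\R(\T)$ is unchanged if $\rho_j$ is restricted to the set
\[
\Theta_j=\{0,\bar r_j\}\cup\{p_{\tau,j}:\tau\in\T,\ j\in J_\tau,\ p_{\tau,j}<\bar r_j\}.
\]
Thus $\R(\T)$ is a rational polytope, given by a linear program in at most $n(|\T|+2)$ probabilities.
\end{lemma}

\begin{IEEEproof}
Round $\rho_j$ at random to one of the two neighboring points of $\Theta_j$, preserving its conditional mean. Each $\lambda_{\tau,j}$ with $j\in J_\tau$ is concave between consecutive points of $\Theta_j$, so no mean load increases.
\end{IEEEproof}

\begin{theorem}
\label{th:main}
Let $\T$ be a finite list of simple types.
\begin{itemize}
\item[(a)] Every network with types in $\T$ achieves $\R(\T)$ by linear codes.
\item[(b)] Suppose that every type in $\T$ is nondegenerate and has at most one interferer. Then for each $\epsilon>0$ there is a network with types in $\T$ whose capacity region lies within distance $\epsilon$ of $\R(\T)$. Consequently $\G(\T)=\R(\T)$.
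\end{itemize}
In particular, $\G(\T)=\R(\T)$ for every list of two-source types with positive cut values.
\end{theorem}

The two parts are proved in the next two subsections.

\subsection{Achievability}

Choose units so that all edges have unit capacity and all $\mu_\tau$, $p_{\tau,j}$ are integers. Interior nodes use a scalar linear code with uniformly random coefficients from a finite field $\F$. We write ``w.h.p.'' for ``with probability tending to one as $|\F|\to\infty$''. Fix a terminal $t$. Let $V_j$ be the column span of the transfer matrix from the $o_j$ outgoing edges of $s_j$ to the incoming edges of $t$. By \cite{km,ho}, w.h.p.
\begin{equation}
\label{eq:rank}
\dim\sum_{j\in S}V_j=k_t(S)\qquad\text{for all }S\subseteq[n].
\end{equation}

\begin{lemma}
\label{lem:decomp}
\textit{Decomposition Lemma.} Suppose that $t$ has a simple type and \eqref{eq:rank} holds. Then $\sum_{j\in J}V_j$ and $\sum_{j\notin J}V_j$ intersect trivially. Moreover, there are linearly independent subspaces $U$ and $P_j$ $(j\in J)$, of dimensions $\mu$ and $p_j$, such that $V_j=U\oplus P_j$ for $j\in J$.
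\end{lemma}

\begin{IEEEproof}
The first claim follows from $k([n])=k(J)+k(J^c)$. For $j\in J$, put $U_j=V_j\cap\sum_{i\in J\setminus\{j\}}V_i$. By \eqref{eq:simple}, $\dim U_j=\mu$. For distinct $i,j\in J$, the space $V_i\cap V_j$ also has dimension $\mu$, and it lies in both $U_i$ and $U_j$. Hence all the $U_j$ equal one space $U$. Let $P_j$ be a complement of $U$ in $V_j$. The sum of $U$ and the $P_j$ has dimension $k(J)=\mu+\sum_{j\in J}p_j$, so it is direct.
\end{IEEEproof}

We use the same interior code in each of $L$ time slots, so the signal of $s_j$ is a vector in $\F^{o_j}\otimes\F^L$. A \emph{layer} of $s_j$ consists of some message symbols and a subspace $A\subseteq\F^L$. Each symbol of the layer multiplies its own uniformly random vector of $\F^{o_j}\otimes A$, and the source sends the sum over all its symbols and layers. At $t$, each symbol of the layer then multiplies an independent uniformly random vector of $V_j\otimes A$.

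\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a)]
By the Support Lemma, it suffices to treat $\rho_j\in\Theta_j$ with rational probabilities. Choose $L$ so that all $L_{j,r}=L\Pr(\rho_j=r)$ are integers. Take $nL$ vectors in $\F^L$ such that any $L$ of them are independent, for example the columns of a Vandermonde matrix. Partition them into sets of sizes $L_{j,r}$, with spans $A_{j,r}$. Source $s_j$ sends a layer of $rL_{j,r}$ symbols on $A_{j,r}$ for each $r\in\Theta_j$. Its rate is $\E\rho_j$.

Consider a terminal of type $\tau$. By the Decomposition Lemma it can project away the sources outside $J$. For $j\in J$, put $d_{j,r}=L_{j,r}\min\{r,p_j+\mu\}$. For every set $\Lambda$ of layers $(j,r)$ with $j\in J$,
\begin{align*}
\dim\sum_{\Lambda}V_j\otimes A_{j,r}
&=\sum_{\Lambda}p_jL_{j,r}+\mu\min\Big\{L,\sum_{\Lambda}L_{j,r}\Big\}\\
&\geq\sum_{\Lambda}L_{j,r}\big(p_j+\lambda_{\tau,j}(r)\big)\ \geq\ \sum_{\Lambda}d_{j,r}.
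\end{align*}
The equality follows from the Decomposition Lemma and the choice of the $A_{j,r}$. The first inequality uses \eqref{eq:load} when the minimum is $L$, and $\lambda_{\tau,j}\leq\mu$ otherwise.

Rado's theorem \cite{rado} says that a finite family of subspaces has linearly independent representatives if every subfamily spans a space of dimension at least its size. We can therefore choose $d_{j,r}$ vectors from each $V_j\otimes A_{j,r}$ that are jointly independent. By the Schwartz--Zippel lemma, the received vectors of the first $d_{j,r}$ symbols of each layer are jointly independent w.h.p.

If $r\leq p_j+\mu$, these are all the symbols of the layer. If $r>p_j+\mu$, their vectors span $V_j\otimes A_{j,r}$, so the remaining symbols add nothing to the span. The received spaces of the layers thus form a direct sum, and the terminal decodes every layer with $r\leq p_j+\mu$. For $j\in D$ we have $\bar r_j\leq p_j+\mu$, so it decodes $W_j$. A union bound over the terminals completes the proof.
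\end{IEEEproof}

Given the unit of capacity and a large enough field, each encoding node in this scheme needs to know only its own edges and the distributions of the $\rho_j$.

\subsection{Converse}

Choose units so that all $\mu_\tau$, $p_{\tau,j}$ are integers and each $k'_\tau$ is realized with unit edges. Let $K=\max_\tau(\mu_\tau+\sum_jp_{\tau,j})$. For a large integer $q>K$, put $N=q^3$ and $M=N^4$. We build a network with unit edges whose terminals have cut functions $Nk_\tau$. Constants in $O(\cdot)$ depend only on $\T$.

\subsubsection{The network}
Source $s_j$ has $M$ edges with signals $X_{j,1},\dots,X_{j,M}$, each leading to its own relay. For every index $a\in[M]^n$ there is a coding node fed by the relays of $X_{1,a_1},\dots,X_{n,a_n}$. It has one outgoing edge, with signal $Y_a$, which leads to a further relay. A terminal \emph{reads} a signal if it has an edge from the relay of that signal.

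A \emph{group} is a list of $q$ signals $Y_a$, together with a set of coordinates called \emph{free}. In a free coordinate each of the $q$ indices has its own value. In every other coordinate the $q$ indices share one value, called an \emph{anchor}. A terminal of type $\tau$ with all $p_j>0$ reads the following:
\begin{itemize}
\item $N\mu/q$ \emph{shared} groups, whose set of free coordinates is $J$;
\item for each $j$, $(Np_j-Kq^2)/q$ \emph{private} groups, whose only free coordinate is $j$;
\item for each $j$, a list $C_j$ of $Kq^2$ signals $X_{j,i}$ that includes those named by all the anchors in coordinate $j$.
\end{itemize}
There are at most $Kq^2$ groups, so $C_j$ is long enough. In each coordinate $j$, the free values, the anchors and the indices of the remaining members of $C_j$ are all required to be distinct. We also connect the sources outside $J$ to the terminal through a separate network with cut function $Nk'$.

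The cut function of this terminal is $Nk_\tau$. To see this, set aside the separate network, which contributes $Nk'(S\setminus J)$. For each $j\in S$, cut the $Np_j$ edges of $s_j$ that belong to $C_j$ or to free values of its private groups. If $S$ meets $J$, also cut the $N\mu$ signals of the shared groups. This separates $S$ from the terminal. Since the values are distinct, there are equally many edge-disjoint paths.

For $n=2$, nondegeneracy allows two more cases. If $p_1=p_2=0$, the terminal reads only the shared groups, and all three cuts equal $N\mu$. Suppose next that $p_2=0<p_1$, so that $\mu>0$; the remaining case is symmetric. The terminal then has no private groups for $s_2$ and does not read $C_2$. Instead, we replace $Kq$ of its shared groups by $Kq^2$ signals $Y_{(i,i')}$, one for each $X_{2,i'}$ in $C_2$, with new distinct values $i$. The terminal has $N(p_1+\mu)$ incoming edges, each reached from its own edge of $s_1$. Exactly $N\mu$ edges of $s_2$ reach it, and they do so along edge-disjoint paths. The cut function is again $Nk_\tau$.

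The network has one terminal, demanding $W_{D_\tau}$, for every $\tau\in\T$ and every choice of distinct values. Let $Z$ denote the list of signals that a terminal reads. In all cases $Z$ consists of groups and $O(q^2)$ other signals, and the input of the terminal is a function of $(Z,W_{J^c})$.

\subsubsection{Average entropies}
Fix any code for this network. Divide all entropies by the block length, so that each signal has entropy at most one. From now on we draw all values (free values, anchors and the others) independently and uniformly from $[M]$. We write $\Hb$ for the entropy computed with the values fixed and then averaged over the draw. Define
\[
h_j(m)=\Hb(Y_{a^1},\dots,Y_{a^m}\mid W_{-j}),
\]
where $a^1,\dots,a^m$ are independent and uniform in $[M]^n$. By symmetry, and because conditioning reduces entropy, the increments $\delta_j(m)=h_j(m)-h_j(m-1)$ are nonincreasing and lie in $[0,1]$.

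The next lemma shows that the code cannot treat shared groups and private groups differently. Its proof uses the device of conditioning on a random number of random coordinates, as in \cite{mont,rt}.

\begin{lemma}
\label{lem:group}
\textit{Grouping Lemma.} Let $\Gamma_1,\dots,\Gamma_b$ be independently drawn groups, in each of which coordinate $j$ is free. Then
\[
\big|\Hb(\Gamma_1,\dots,\Gamma_b\mid W_{-j})-h_j(bq)\big|\leq q^2+b/2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi_\nu$ be a list of $\nu$ signals $X_{j,i}$ with new independent uniform indices. Let $\Pi=\Pi_\nu$ with $\nu$ uniform in $\{0,\dots,q^2-1\}$, and include the choice of $\nu$ in the averaging.

Consider one group $\Gamma=(Y^1,\dots,Y^q)$, and let $X^1,\dots,X^q$ be its inputs from $s_j$. Let $\Gamma'$ be the list of all other groups, and put $Q=(\Pi,\Gamma',W_{-j})$. Each $Y^l$ is a function of $X^l$ and $W_{-j}$. Hence, for every draw,
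\begin{equation}
\label{eq:tc}
0\leq\sum_{l=1}^qH(Y^l\mid Q)-H(\Gamma\mid Q)
=\sum_{l=1}^qI(Y^l;Y^{<l}\mid Q)\leq\sum_{l=1}^qI(X^l;X^{<l}\mid Q).
\end{equation}
For fixed $\nu$, let $\eta(\nu)=\Hb(X^1\mid\Pi_\nu,\Gamma',W_{-j})\in[0,1]$. Since coordinate $j$ is free, the indices of $X^1,\dots,X^q$ are independent and uniform. The average of the $l$th term on the right of \eqref{eq:tc} is therefore
\[
\frac1{q^2}\sum_{\nu=0}^{q^2-1}\big(\eta(\nu)-\eta(\nu+l-1)\big)\leq\frac{l-1}{q^2},
\]
and these averages sum to at most $1/2$.

The index of each $Y^l$ is uniform in $[M]^n$ and independent of the indices in $Q$. So $\Hb(Y^l\mid Q)$ is a number $\theta$ that depends neither on $l$ nor on which other coordinates of $\Gamma$ are free. We conclude that $\Hb(\Gamma\mid Q)\in[q\theta-\frac12,q\theta]$. By the chain rule, replacing $\Gamma$ by a group with all coordinates free changes $\Hb(\Gamma,\Gamma'\mid\Pi,W_{-j})$ by at most $1/2$.

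Replace the $b$ groups one at a time. The result is a list of $bq$ signals with independent uniform indices. Finally, removing $\Pi$ from the conditioning increases each of the two entropies being compared by an amount in $[0,q^2]$.
\end{IEEEproof}

\begin{lemma}
\label{lem:terminal}
Let $Z$ be drawn at random as above for a type $\tau$. Then
\begin{align}
\Hb(Z\mid W_{-j})&=h_j\big(N(p_j+\mu)\big)+O(q^2)\qquad(j\in J),\label{eq:one}\\
\Hb(Z\mid W_{J^c})&\leq N\mu+\sum_{j\in J}h_j(Np_j)+O(q^2).\label{eq:all}
\end{align}
\end{lemma}

\begin{IEEEproof}
A group in which $j$ is not free is a function of $W_{-j}$ and $C_j$. Hence $H(Z\mid W_{-j})$ differs by $O(q^2)$ from the entropy, given $W_{-j}$, of the groups in which $j$ is free. These groups contain $N(p_j+\mu)-O(q^2)$ signals. The Grouping Lemma and $0\leq\delta_j\leq1$ give \eqref{eq:one}.

Let $Z_j$ be the list of private groups of $s_j$, and let $C_{-j}=(C_i)_{i\neq j}$. Then $Z_j$ is a function of $(W_j,C_{-j})$, and $C_{-j}$ is a function of $W_{-j}$. As $W_j$ is independent of $W_{-j}$,
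\[
H(Z_j)\leq H(C_{-j})+H(Z_j\mid C_{-j})=O(q^2)+H(Z_j\mid W_{-j}).
\]
By the Grouping Lemma, the average of the right side is $h_j(Np_j)+O(q^2)$. We use this bound for $j\in J$. For $j\notin J$ we use $H(Z_j\mid W_{J^c})\leq H(C_{-j})=O(q^2)$. The shared groups have entropy at most $N\mu$, and the other signals have entropy $O(q^2)$. Adding these bounds gives \eqref{eq:all}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(b)]
Suppose that $NR$ is in the capacity region of the network. By Fano's inequality there is a code with $H(W_j)\geq NR_j-1$ for all $j$, and with $H(W_D\mid Z,W_{J^c})\leq1$ at every terminal. At each terminal we then have
\begin{equation}
\label{eq:fano}
H(Z\mid W_{-j})\geq NR_j-2\qquad(j\in D).
\end{equation}
Since there is at most one interferer, we can choose $i\in J$ with $J\setminus\{i\}\subseteq D$. Using $H(W_j)\geq H(Z\mid W_{-j})$, we get
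\begin{align}
H(Z\mid W_{J^c})&=I(W_{J\setminus\{i\}};Z\mid W_{J^c})+H(Z\mid W_{-i})\notag\\
&\geq\sum_{j\in J\setminus\{i\}}H(W_j)-1+H(Z\mid W_{-i})
\ \geq\ \sum_{j\in J}H(Z\mid W_{-j})-1.\label{eq:indep}
\end{align}

A random draw consists of $O(N)$ values. It defines a terminal unless two of them coincide, which has probability $O(N^2/M)=O(N^{-2})$. All terms in \eqref{eq:fano} and \eqref{eq:indep} are $O(N)$ for every draw. Both inequalities therefore hold for $\Hb$ up to an error $O(1)$. Lemma~\ref{lem:terminal} now gives
\begin{align}
NR_j&\leq h_j(N\bar r_j)+O(q^2)&&(j\in[n]),\label{eq:c1}\\
\sum_{j\in J_\tau}\Big[h_j\big(N(p_{\tau,j}+\mu_\tau)\big)-h_j(Np_{\tau,j})\Big]&\leq N\mu_\tau+O(q^2)&&(\tau\in\T).\label{eq:c2}
\end{align}

Put $\alpha_j(u)=\delta_j(\lfloor Nu\rfloor+1)$ for $0\leq u<\bar r_j$, and $\alpha_j(u)=0$ for $u\geq\bar r_j$. This is the tail function of a random variable $\rho_j\in[0,\bar r_j]$. Divide \eqref{eq:c1} and \eqref{eq:c2} by $N=q^3$ and use \eqref{eq:tail}. We find that \eqref{eq:rate} and \eqref{eq:load} hold up to errors $O(1/q)$.

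Constraint \eqref{eq:load} is trivial when $\mu_\tau=0$. Otherwise $\mu_\tau\geq1$, and it can be restored exactly by replacing each $\rho_j$ by zero with probability $O(1/q)$. This lowers the means by $O(1/q)$. Hence $R$ is within $O(1/q)$ of $\R(\T)$. Dividing all capacities by $N$ gives the required network, for $q$ large. Since $\R(\T)$ is closed, $\G(\T)\subseteq\R(\T)$, and part (a) gives equality.
\end{IEEEproof}

For networks with unit capacity edges, the proof shows that the cut functions $Nk_\tau$ guarantee the region $N\R(\T)$ and at most $O(N^{2/3})$ more. We do not claim an exact converse for unit capacity networks with fixed small cut values. Some nondegeneracy assumption is also needed. If $k_{1-2}=0$ in $\T_0$, the two sessions can use disjoint sets of edges, and the whole rectangle $R_i\leq k_{i-i}$ is guaranteed.

\subsection{Low Interference Case}

We now evaluate the region for the list $\T_0$, with all six cut values positive. Here $\bar r_i=k_{i-i}$. Following \cite{hr}, the low interference case is $k_{1-2}+k_{2-1}\leq\min(k_{12-1},k_{12-2})$.

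\begin{corollary}
\label{cor:low}
In the low interference case with positive cut values, $\G(\T_0)$ is the set of nonnegative pairs dominated by a convex combination of
\[
(k_{1-1},\,k_{12-1}-k_{1-1}),\qquad(k_{12-1}-k_{2-1},\,k_{12-2}-k_{1-2}),\qquad(k_{12-2}-k_{2-2},\,k_{2-2}).
\]
\end{corollary}

\begin{IEEEproof}
Denote the three points by $(k_{1-1},c_2)$, $(e_1,e_2)$ and $(c_1,k_{2-2})$. The hypothesis gives
\[
c_1\leq k_{1-2}\leq e_1\leq k_{1-1},\qquad c_2\leq k_{2-1}\leq e_2\leq k_{2-2}.
\]
Each point satisfies \eqref{eq:load} with constant $\rho_j$, because for each type one of the two loads is zero.

Conversely, let $\theta_j$ be the mean of $\alpha_j$ on $[e_j,k_{j-j}]$, and let $\theta_j=0$ if this interval is a point. If $\mu_1>0$, the constraint of type 1 says that the mean of $\alpha_2$ on $[c_2,k_{2-1}]$ is at most $1-\theta_1$. As $\alpha_2$ is nonincreasing, it follows that
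\[
\theta_2\leq1-\theta_1,\qquad\int_{c_2}^{e_2}\alpha_2(u)\,du\leq(1-\theta_1)(e_2-c_2).
\]
Both inequalities are trivial if $\mu_1=0$. Therefore
\[
R_2\leq c_2+(1-\theta_1)(e_2-c_2)+\theta_2(k_{2-2}-e_2)=\theta_1c_2+(1-\theta_1-\theta_2)e_2+\theta_2k_{2-2}.
\]
By symmetry, $R_1\leq\theta_1k_{1-1}+(1-\theta_1-\theta_2)e_1+\theta_2c_1$.
\end{IEEEproof}

\subsection{High Interference Case}

When the interference is higher, it matters that \eqref{eq:load} is required only on average. The linear program of Lemma~\ref{lem:support} covers all cases. We solve it for a symmetric family.

\begin{corollary}
\label{cor:high}
Let $k_{1-1}=k_{2-2}=d$, $k_{1-2}=k_{2-1}=x$ and $k_{12-1}=k_{12-2}=z$, where $z/2<x<d$. The largest $R$ with $(R,R)\in\G(\T_0)$ is
\[
z-x+\frac{(d+x-z)(2x-z)}{d+3x-2z},
\]
and this is strictly larger than $z/2$.
\end{corollary}

\begin{IEEEproof}
Here $\mu=d+x-z$, and $0<d-x<\mu$. By symmetry and convexity, both sources may use one distribution. The constraint is then that the mean of $\lambda_{1,1}(\rho)+\lambda_{2,1}(\rho)$ is at most $\mu$. At the support points $0$, $z-d$, $z-x$ and $d$, this sum equals $0$, $0$, $d-x$ and $2\mu$. Along the last three points, the gain in rate per unit of load is first $1$ and then $\sigma=\mu/(2\mu-d+x)$, and $1/2<\sigma<1$. The optimum therefore mixes the last two points. Its value is $z-x+\sigma(\mu-d+x)=z-x+\sigma(2x-z)>z/2$.
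\end{IEEEproof}

For example, $(d,x,z)=(3,2,3)$ gives $R=5/3$. Over three time slots, each source sends a layer of two symbols on a plane in $\F^3$ and a layer of three symbols on a line. A terminal receives nine symbols. The desired source occupies five dimensions and the interferer only four.

\subsection{Two Interferers}

A matroid with rank function $f$ is \emph{almost entropic} if $f$ lies in the closure of the set of joint entropy functions. This closure is a convex cone \cite{yeung}, so it also contains all conditional entropy functions $S\mapsto H(W_S\mid Q)$. The matroid is \emph{almost multilinear} if for every $\epsilon>0$ there are a positive integer $d$ and subspaces $F_e$ of a vector space such that $|\dim\sum_{e\in S}F_e-df(S)|\leq\epsilon d$ for all $S$.

We use the reduction of K\"uhne and Yashfe \cite[Sec.~9]{ky} and Yashfe \cite[Sec.~7]{ya}. It starts from a word $w$ in a finitely presented group with undecidable word problem and computes a finite list of matroids. If $w\neq1$, at least one of them is almost multilinear. If $w=1$, none is almost entropic. Consequently, no algorithm accepts all almost multilinear matroids and rejects all matroids that are not almost entropic.

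\begin{theorem}
\label{th:undec}
No algorithm decides whether $R\in\G(\T)$, given $n$, a rational vector $R$, and a finite list $\T$ of nondegenerate simple types with at most two interferers each.
\end{theorem}

\begin{IEEEproof}
Let $f$ be the rank function of a matroid on $[m]$. Deleting coloops affects neither of the two properties above, so assume that there are none and that $m\geq1$. The dual rank function $g(S)=|S|+f([m]\setminus S)-f([m])$ then has $g(\{e\})=1$ for all $e$.

We take one source for each $e\in[m]$, and two sources $u_S,v_S$ for each nonempty $S\subseteq[m]$. Their rates are $R_j=1+\omega_j$, where
\[
\omega_e=1/m,\qquad\omega_{u_S}=g(S)/m,\qquad\omega_{v_S}=1-g(S)/m.
\]
Consider the following pairs $(B,I)$ of sets of sources:
\begin{itemize}
\item[(i)] $(S,\emptyset)$, for each nonempty $S$ with $g(S)=|S|$;
\item[(ii)] $(\{u_S\},\emptyset)$, for each nonempty $S$;
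\item[(iii)] $(\{v_S\},\{u_S,e\})$, for each $S$ and each $e\in S$.
\end{itemize}
Each pair gives a type in $\T$ with $J=[n]$, $D=[n]\setminus I$ and $\mu=1$. It has $p_j=1$ for $j\in B\cup I$ and $p_j=2$ otherwise. It suffices to prove the following two claims.

\emph{Claim 1: if the matroid is almost multilinear, then $R\in\G(\T)$.}
Given $\epsilon$, there is a matrix $\Phi$ with $m$ blocks of $d$ columns such that the blocks in $S$ have rank $df(S)+O(\epsilon d)$. Here constants depend only on $m$. We may take $\Phi$ over a finite field. Indeed, its entries and the inverses of its nonzero minors generate a finitely generated ring, and the quotient of this ring by a maximal ideal is a finite field. We may then pass to an arbitrarily large extension $\F$.

Put $L=md$, and let $\Psi$ be an $L\times L$ matrix whose rows span $\ker\Phi$. Writing subscripts for sets of column blocks, we have
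\[
\operatorname{rank}\Psi_S=|S|d+\operatorname{rank}\Phi_{[m]\setminus S}-\operatorname{rank}\Phi=dg(S)+O(\epsilon d).
\]
Let $A_e\subseteq\F^L$ be the column span of block $e$ of $\Psi$. Let $A_{u_S}=\sum_{e\in S}A_e$, and let $A_{v_S}$ be a complement of $A_{u_S}$. Keeping $A_{u_S}$ and $A_{v_S}$ fixed, shrink the spaces $A_e$ by $O(\epsilon d)$ dimensions so that $\sum_{e\in S}A_e$ is direct for each $S$ in (i). Now $\dim A_j\geq(\omega_j-O(\epsilon))L$ for every source $j$. For every pair $(B,I)$, the sum $\sum_{j\in B}A_j$ is direct and meets $\sum_{j\in I}A_j$ trivially.

Take any network with types in $\T$, and multiply its capacities by an integer $\kappa$ to obtain unit edges. Let $A'_j$ be a complement of $A_j$. Source $j$ sends a first layer of $\kappa\dim A_j'$ symbols on $A'_j$ and a second layer of $2\kappa\dim A_j$ symbols on $A_j$. Apply the Decomposition Lemma at a terminal with pair $(B,I)$. The following decoding steps succeed w.h.p.

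The component of the received vector in $P_j\otimes A'_j$ determines the first layer of source $j$. For $j\notin B\cup I$ we have $\dim P_j=2\kappa$, so the component in $P_j\otimes A_j$ determines the second layer. After these layers are subtracted, what remains lies in $\sum_{j\in B\cup I}V_j\otimes A_j$. By the choice of the $A_j$, the summand of each $j\in B$ can be isolated. It has dimension $2\kappa\dim A_j$, so it determines the second layer of $j$. In the original units, source $j$ has rate $1+\dim A_j/L\geq R_j-O(\epsilon)$. Letting $\epsilon\to0$ proves the claim.

\emph{Claim 2: if $R\in\G(\T)$, then the matroid is almost entropic.}
Consider the following network with unit edges. Each source $j$ has an edge with signal $C_j$. One coding node is fed by all sources and has a single outgoing edge with signal $Y$. There is one terminal for each pair $(B,I)$. It reads $Y$ and $C=(C_j)_j$, and it has a direct edge from each source outside $B\cup I$. These terminals have the required types.

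Take codes whose rates tend to $R$ and whose error probabilities tend to zero. Pass to a subsequence along which all normalized entropies converge, and work with the limits. For a set $S$ of sources, put $\gamma(S)=H(Y\mid C,W_{S^c})$. The messages are independent given $C$, so $\gamma$ is monotone and submodular. Also $\gamma\leq1$. Fano's inequality at the terminal with pair $(B,I)$ gives
\begin{equation}
\label{eq:gamma}
\gamma(B\cup I)-\gamma(I)=I(W_B;Y\mid C,W_{(B\cup I)^c})=\sum_{j\in B}H(W_j\mid C_j)\geq\sum_{j\in B}\omega_j.
\end{equation}

For $e\in S\subseteq[m]$, the pairs (iii) and (ii) give $\gamma(\{u_S,e\})\leq g(S)/m\leq\gamma(\{u_S\})$. By monotonicity and submodularity,
\[
\gamma(S)\leq\gamma(S\cup\{u_S\})=\gamma(\{u_S\})=g(S)/m.
\]
Pair (i), applied to a maximal subset of $S$ that is independent in the dual matroid, gives the reverse inequality. So $\gamma(S)=g(S)/m$ for all $S\subseteq[m]$. In particular, \eqref{eq:gamma} gives $H(W_e\mid C_e)=\gamma(\{e\})=1/m$.

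Let $Q$ consist of $C$ and the messages of all the sources $u_S$ and $v_S$. For $S\subseteq[m]$,
\[
H(W_S\mid Y,Q)=\frac{|S|}m-\gamma([m])+\gamma([m]\setminus S)=\frac{f(S)}m .
\]
Thus $f$ is a limit of positive multiples of conditional entropy functions, and the matroid is almost entropic.
\end{IEEEproof}

\section{Comparison with existing results}
\label{sec:compare}

If every terminal demands every source, the load functions are convex on $[0,\bar r_j]$ and constant $\rho_j$ are optimal. The region $\R(\T)$ then reduces to the multi-source multicast region \cite{km,ho}.

The region in Corollary~\ref{cor:low} is the convex hull of Regions 1, 2' and 3' of \cite{hr}. The low interference region of Huang and Ramamoorthy therefore remains achievable for any number of terminals, and in that setting it cannot be enlarged. In the high interference case of Corollary~\ref{cor:high}, their region has sum rate at most $z$, while ours is strictly larger.

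For one terminal of each type at a known location, our result does not improve on \cite{xu}. For $(d,x,z)=(3,2,3)$, the region of \cite{xu} contains $(2,2)$, whereas the symmetric rates of \cite{hr} and of Corollary~\ref{cor:high} are $3/2$ and $5/3$. Thus the step from $3/2$ to $5/3$ needs no knowledge of the topology. Our converse shows that no code can guarantee more from these cut values when the terminals are many or their locations are unknown.

A related wireless question is the MIMO interference channel without channel knowledge at the transmitters \cite{zg,vv}. There the channel is given and its symmetry is an assumption. In a wired network the interior nodes choose the channel, and the construction behind the Grouping Lemma is what forces the symmetry. Splitting a message into layers that different receivers decode goes back to Han and Kobayashi \cite{hk} and, for receivers with different numbers of packets, to priority encoding \cite{pet}. The converse in \cite{pet} also uses entropies averaged over subsets. The proof of Theorem~\ref{th:undec} adapts the known connections of index coding with matroids \cite{esg} and with topological interference management \cite{jafar}. The undecidability itself comes from \cite{ky,ya}.

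Our characterization does not cover a prescribed finite number of terminals. It also leaves open three or more sources with cut functions that are not of the form \eqref{eq:simple}.

\begin{thebibliography}{99}

\bibitem{al} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.

\bibitem{km} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, 2003.

\bibitem{ho} T. Ho \emph{et al.}, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.

\bibitem{katw} S. Kamath, V. Anantharam, D. Tse, and C.-C. Wang, ``The two-unicast problem,'' arXiv:1506.01105.

\bibitem{hr} S. Huang and A. Ramamoorthy, ``An achievable region for the double unicast problem based on a minimum cut analysis,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011; arXiv:1111.0595.

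\bibitem{ef} E. Erez and M. Feder, ``Improving the multicommodity flow rates with network codes for two sources,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 27, no. 5, 2009.

\bibitem{zcm} W. Zeng, V. R. Cadambe, and M. M\'edard, ``An edge reduction lemma for linear network coding and an application to two-unicast networks,'' in \emph{Proc. Allerton Conf.}, 2012.

\bibitem{xu} X. Xu, Y. Zeng, Y. L. Guan, and T. Ho, ``An achievable region for double-unicast networks with linear network coding,'' \emph{IEEE Trans. Commun.}, 2014; see also arXiv:1207.1986.

\bibitem{ws} C.-C. Wang and N. B. Shroff, ``Pairwise intersession network coding on directed networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.

\bibitem{song} W. Song, K. Cai, R. Feng, and C. Yuen, ``The complexity of network coding with two unit-rate multicast sessions,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.

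\bibitem{mont} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, vol. 19, 2008.

\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.

\bibitem{yeung} R. W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.

\bibitem{ky} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.

\bibitem{ya} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302.

\bibitem{zg} Y. Zhu and D. Guo, ``The degrees of freedom of MIMO interference channels without state information at transmitters,'' arXiv:1008.5196.

\bibitem{vv} C. S. Vaze and M. K. Varanasi, ``A new outer-bound via interference localization and the degrees of freedom regions of MIMO interference networks with no CSIT,'' arXiv:1105.6033.

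\bibitem{hk} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 1, 1981.

\bibitem{pet} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.

\bibitem{esg} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.

\bibitem{jafar} S. A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.

\end{thebibliography}

\end{document}
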